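\documentclass[11pt]{article}

\usepackage[marginratio=1:1,height=600pt,width=460pt,tmargin=100pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\allowdisplaybreaks

\title{Sharp error bounds and optimal linear-time likelihood integration for non-stationary spatio-temporal point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The likelihood of a point process with a non-stationary Gaussian triggering kernel contains an intractable integral. Dong, Zhu, Xie, Mateu and Rodr\'iguez-Cort\'es replace it by a closed form and bound the relative error by $U-1$, where $U$ is the largest permitted aspect ratio of the kernel's ellipses and boundary effects are set aside. We determine the optimal bound under the same assumptions. For every $U$ it is given by a one-parameter maximization. For $U\ge5$ it equals $\int_1^U \sqrt{x}\,(1+x)^{-1}e^{-(x-1)/(2x)}dx$, and it never exceeds this integral by more than 13\%. It is asymptotic to $(U-1)/2$ as $U\to1$ and to $2\sqrt{U/e}$ as $U\to\infty$. We also construct an unbiased estimator of the integral that accounts for the boundary. For $N$ events it keeps the $\mathcal O(N)$ cost of the closed form and has error $\mathcal O(\sqrt{U/N})$. Among rules based on point evaluations, its accuracy is optimal up to an absolute constant.
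\end{abstract}

\section{Introduction}

Records of an epidemic that give the time and place of each case make it possible to study transmission within a city. Self-exciting point processes are a natural model for such records. Since the preferred direction of spread changes from one neighborhood to the next, it is useful to let the shape of the triggering kernel vary over space.

\citet{dong2023non} proposed a model of this kind for COVID-19 cases in Cali, Colombia. Neural networks attach ellipses of a fixed area to every location, and the influence between two locations depends on the ellipses at both. As a result the spatial kernel does not integrate to one, and the integral in the log-likelihood is not available analytically. Their Proposition~1 states that treating the kernel as if it had unit mass causes a relative error below $\max\{U-1,1-1/U\}=U-1$, where $U$ bounds the aspect ratio of the ellipses.

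However, this guarantee restricts the model: a tolerance of 5\% forces all ellipses to be nearly circular. The guarantee also does not improve with more computation, and it leaves out the mass that falls outside the study region.

In this paper, we identify the best possible upper and lower bounds on the error of the closed form. The worst-case error grows like $\sqrt U$ rather than $U$, and for nearly circular ellipses it is half of the earlier bound. The main step is a change of variables that turns the admissible ellipses into a Euclidean disc of parameters of an exponential family. The same variables lead to a sampling correction that removes the bias of the closed form, including its boundary bias, at linear cost. A matching lower bound shows that the correction is optimal up to a constant and that randomization is necessary.

After a review of earlier work, Section~\ref{sec:model} recalls the model and Section~\ref{sec:method} develops our tools. Section~\ref{sec:main} states the results, Section~\ref{sec:case} evaluates them at the hyper-parameters chosen for Cali, and Section~\ref{sec:conclusion} lists what remains open. The proofs are in the appendices.

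\paragraph{Related work.}
Extending the spatial integral to the whole plane is a common device for earthquake models \citep{schoenberg2013}. Its limitations are examined by \citet{lippiello2014}, and \citet{reinhart2018} gives a review. In those models, as in \citet{zhu2021imitation}, the shape of the kernel is fixed by the triggering event, so the boundary is the only source of error. The kernel studied here comes from the convolution construction of \citet{higdon1999}; see also \citet{paciorek2006}. The closest result to ours is the proposition of \citet{dong2023non} quoted above, and we know of no later improvement of it. Its proof traps each Gaussian between multiples of two isotropic ones. We keep the idea of pointwise comparison and analyze the exact envelopes.

Later work has mostly changed the model to simplify the integral. \citet{dong2023deep} use low-rank kernels evaluated on grids, and \citet{xu2026} use a Kronecker structure with Gauss--Legendre quadrature. \citet{kielstra2024} give fast algorithms, with error bounds, for sums of non-stationary kernels whose covariances are scalar multiples of one matrix. That assumption excludes ellipses that rotate or stretch.

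Several of our tools are classical. The integral of the upper envelope of a family of densities is the normalizing constant of \citet{shtarkov1987}. Positive definite $2\times2$ matrices of determinant one are a standard model of the hyperbolic plane \citep{terras1985}. Our estimator combines importance sampling with a control variate \citep[see][]{owen2000}; what is specific to this problem is a proposal that gives the right dependence on $U$. Our lower bound adapts the cell construction of \citet{bakhvalov1959}. Its factor $1/(1+\sqrt n)$ is the one found by \citet{hodges1950} for a binomial proportion and by \citet{mathe1995} for Monte Carlo integration.

\section{Model description and preliminary analysis}
\label{sec:model}

We work in the setting of \citet{dong2023non}. The data are $N\ge1$ events $(t_i,s_i)\in[0,T)\times\cS$, where $\cS\subset\R^2$ is a Borel set of finite area $|\cS|$. Write $g_\Sigma$ for the density of $\mathcal N(0,\Sigma)$. The conditional intensity and the spatial kernel are
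\begin{align*}
\lambda(t,u)&=\lambda_0+\sum_{l=1}^L\gamma_l\,g_{\sigma_l^2\I}(u-\bar s_l)+\sum_{t_i<t}Ce^{-(t-t_i)^2/(2\sigma_0^2)}\,\upsilon(u,s_i),\\
\upsilon(u,s)&=\sum_{r,r'=1}^R w_u^{(r')}w_s^{(r)}\,g_{\Sigma_u^{(r')}+\Sigma_s^{(r)}}(u-s).
\end{align*}
Here $\bar s_1,\dots,\bar s_L$ are landmarks, $\gamma_l\ge0$, and the other scalar parameters are positive. At each location the weights $w_u^{(r)}$ are nonnegative and sum to one. The covariance $\Sigma_u^{(r)}$ corresponds to an ellipse of area $A$ with foci $\pm\psi_u^{(r)}$, scaled by $\tau_z>0$. Explicitly, $\Sigma_u^{(r)}=a\widetilde\Sigma(\psi_u^{(r)})$, where
\[
a=\frac{\tau_z^2A}{\pi},\qquad
\widetilde\Sigma(\psi)=\frac{\sqrt{4A^2+\pi^2\|\psi\|^4}-\pi\|\psi\|^2}{2A}\,\I+\frac{\pi}{A}\psi\psi^\top .
\]
We call the fields $u\mapsto(w_u^{(r)},\psi_u^{(r)})$ \emph{admissible} if they are Borel on $\R^2$ and $\|\psi_u^{(r)}\|\le c$, for a given $c>0$. Put
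\[
U=\frac{\sqrt{4A^2+\pi^2c^4}+\pi c^2}{2A},\qquad \rho=\log U,\qquad k=\tanh\frac\rho2=\frac{U-1}{U+1}.
\]
The map $\widetilde\Sigma$ is continuous and sends the disc $\|\psi\|\le c$ onto
\[
\cK=\{\Sigma\succ0:\ \det\Sigma=1,\ \operatorname{tr}\Sigma\le2\cosh\rho\}.
\]

The integral in the log-likelihood is $\Lambda=\int_0^T\int_\cS\lambda(t,u)\,du\,dt$. With $\Phi$ the standard normal distribution function, the temporal and spatial masses of event $i$ are
\[
\nu_i=\sqrt{2\pi}\,C\sigma_0\Big\{\Phi\Big(\frac{T-t_i}{\sigma_0}\Big)-\frac12\Big\},\qquad m_i=\int_{\R^2}\upsilon(u,s_i)\,du .
\]
The closed-form approximation is $\Lambda_0=\lambda_0|\cS|T+T\sum_l\gamma_l+\sum_i\nu_i$. It satisfies
\begin{equation}\label{eq:errors}
\Lambda=(1+\epsilon_2)\Lambda_0-\epsilon_1,\qquad \epsilon_2=\frac1{\Lambda_0}\sum_{i=1}^N\nu_i(m_i-1),
\end{equation}
where the boundary error $\epsilon_1\ge0$ is the integral of the landmark and triggering terms over $[0,T]\times(\R^2\setminus\cS)$.

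Fix the data, the landmarks and $A,c,R$. Let $\epsilon^+$ and $\epsilon^-$ be the supremum and the infimum of $\epsilon_2$ over the other scalar parameters and all admissible fields. These are the best bounds that the assumptions allow. In this notation, the proof in \citet{dong2023non} gives $\epsilon^+\le U-1$ and $1+\epsilon^-\ge1/U$.

\section{Methodology}
\label{sec:method}

\subsection{Envelopes of the spatial kernel}

Every matrix in $\cK$ is a rotation of $B_\beta=\operatorname{diag}(e^{-\beta},e^\beta)$ for some $\beta\in[0,\rho]$. We think of $B_\beta$ as the ellipse at the triggering event and let the ellipse at the receiving location vary freely. The masses of the two envelopes are
\[
M^+(\beta)=\int_{\R^2}\max_{\Sigma\in\cK}g_{\Sigma+B_\beta}(x)\,dx,\qquad
M^-(\beta)=\int_{\R^2}\min_{\Sigma\in\cK}g_{\Sigma+B_\beta}(x)\,dx .
\]
For $\Sigma,B\in\cK$ we have $\det(\Sigma+B)\ge4$ and $\Sigma+B\preceq2U\I$. Hence
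\begin{equation}\label{eq:dom}
g_{\Sigma+B}(x)\le(4\pi)^{-1}e^{-\|x\|^2/(4U)},
\end{equation}
and $M^\pm$ are finite and continuous in $\beta$.

\subsection{A disc representation}

For $y>0$ and $\theta\in[0,4\pi)$, set
\[
x_\beta(y,\theta)=2\sqrt y\,B_\beta^{1/2}\big(\cos\tfrac\theta2,\sin\tfrac\theta2\big)^\top,\qquad \omega_\theta=(\cos\theta,\sin\theta),
\]
so that $dx=dy\,d\theta$. Appendix~\ref{app:disc} constructs a bijection $\Sigma\mapsto z$ from $\cK$ onto a closed disc $\cD_\beta\subset\R^2$ such that
\begin{equation}\label{eq:pz}
4\pi\,g_{\Sigma+B_\beta}\big(x_\beta(y,\theta)\big)=p_z(y,\theta):=\sqrt{1-\|z\|^2}\;e^{-y(1-z\cdot\omega_\theta)} .
\end{equation}
The disc has center $(d_\beta,0)$ and radius $r_\beta$, where
\begin{equation}\label{eq:disc}
d_\beta=\frac{\sinh\beta}{\cosh\rho+\cosh\beta},\qquad r_\beta=\frac{\sinh\rho}{\cosh\rho+\cosh\beta},\qquad q_\pm:=r_\beta\pm d_\beta=\tanh\frac{\rho\pm\beta}2 .
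\end{equation}
Write $\cI[f]=(4\pi)^{-1}\int_0^{4\pi}\int_0^\infty f\,dy\,d\theta$. Then $M^+(\beta)=\cI[\max_{z\in\cD_\beta}p_z]$ and $M^-(\beta)=\cI[\min_{z\in\cD_\beta}p_z]$. The reach of the kernel in direction $\theta$ is governed by
\[
q(\theta)=\max_{z\in\cD_\beta}z\cdot\omega_\theta=r_\beta+d_\beta\cos\theta,\qquad V(\theta)=\frac{1+q(\theta)}{1-q(\theta)}\in[1,U^2].
\]

\subsection{Sampling along rays}
\label{sec:sampling}

We define a random variable $Y$ by selecting one term of $\Lambda_0$ with probability proportional to its size.
\begin{itemize}
\item With probability $\lambda_0|\cS|T/\Lambda_0$, set $Y=1$.
\item With probability $T\gamma_l/\Lambda_0$, draw $u\sim\mathcal N(\bar s_l,\sigma_l^2\I)$ and set $Y=\mathbf 1\{u\in\cS\}$.
\item With probability $\nu_iw_{s_i}^{(r)}/\Lambda_0$, write $\Sigma_{s_i}^{(r)}=aOB_\beta O^\top$ with $O$ orthogonal. Draw $\theta$ uniformly from $[0,4\pi)$ and, independently, $G\sim\mathcal N(0,1)$. Put $y=G^2/(1-q(\theta))$ and $u=s_i+\sqrt a\,O\,x_\beta(y,\theta)$, and set
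\[
Y=1+\frac{\mathbf 1\{u\in\cS\}f-e^{-y}}{\mu_\theta(y)},\qquad
f=4\pi a\sum_{r'=1}^Rw_u^{(r')}g_{\Sigma_u^{(r')}+\Sigma_{s_i}^{(r)}}(u-s_i).
\]
Here $\mu_\theta(y)=\sqrt{(1-q(\theta))/(2\pi y)}\,e^{-(1-q(\theta))y/2}$ is the density of $y$ given $\theta$.
\end{itemize}
Our estimator $\widehat\Lambda_n$ is $\Lambda_0$ times the average of $n\ge1$ independent copies of $Y$.

\section{Optimal computation of the likelihood integral}
\label{sec:main}

Our main result describes the error of the closed form in terms of
\[
F(U)=\int_1^U\frac{\sqrt x}{1+x}\exp\Big(-\frac{x-1}{2x}\Big)dx,\qquad
\Gamma(U)=\max\Big\{1,\ \frac{2U\big(1+U^{2-\sqrt2}\big)}{(1+U)^2}\Big\}.
\]

\begin{prop}[Sharp error of the closed-form approximation]\label{prop:sharp}
The following hold for every data set, every $R\ge1$ and every $U>1$.
\begin{enumerate}
\item[(a)] The optimal bounds are
\[
\epsilon^+=\max_{0\le\beta\le\rho}M^+(\beta)-1,\qquad \epsilon^-=\min_{0\le\beta\le\rho}M^-(\beta)-1,\qquad \sup|\epsilon_2|=\epsilon^+ .
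\]
They are unchanged if the focus fields are restricted to any admissible class that approximates, uniformly on compact sets, every continuous field with $\|\psi\|<c$.
\item[(b)] We have $F(U)\le\epsilon^+\le\Gamma(U)F(U)$, where $\Gamma(U)<1.13$ and
\[
\sqrt U-1\le F(U)\le\frac2{\sqrt e}(\sqrt U-1).
\]
Moreover, $\epsilon^+=F(U)$ for all $U\ge5$, while $\epsilon^+>F(U)$ for $1<U\le9/5$.
\item[(c)] We have $\sqrt{2/(1+U^2)}\le1+\epsilon^-\le1/\sqrt U$.
\item[(d)] As $U\to1$, $\epsilon^\pm\sim\pm(U-1)/2$. As $U\to\infty$,
\[
\epsilon^+\sim2\sqrt{\frac Ue},\qquad 1+\epsilon^-\sim\frac1U\sqrt{\frac{8\log U}{\pi}} .
\]
\end{enumerate}
(The proof is in Appendix~\ref{app:sharp}.)
\end{prop}

\begin{remark}
Both earlier bounds are improved for every $U>1$, and neither had the correct order as $U\to\infty$. Networks with one hidden layer and a continuous non-polynomial activation approximate every continuous function uniformly on compact sets \citep{leshno1993}. So part (a) applies to softplus networks of unrestricted width whose output is mapped homeomorphically onto the disc $\|\psi\|<c$.
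\end{remark}

Proposition~\ref{prop:sharp} shows that a smaller guaranteed error requires a different approximation. The estimator of Section~\ref{sec:sampling} provides one. As in \eqref{eq:errors}, we measure errors relative to $\Lambda_0$.

\begin{prop}[Unbiased integration in linear time]\label{prop:mc}
For all parameters and admissible fields, $\E\widehat\Lambda_n=\Lambda$ and
\[
\frac{\{\E(\widehat\Lambda_n-\Lambda)^2\}^{1/2}}{\Lambda_0}\le
\frac6{\sqrt n}\Big(\sqrt U-\frac1{\sqrt U}\Big)+2\sqrt{\frac Un\min\Big\{1,\frac{\epsilon_1}{\Lambda_0}\Big\}} .
\]
If the indicators in the definition of $Y$ are replaced by one, the estimator is unbiased for $\Lambda+\epsilon_1$, and its error for that target is bounded by the first term alone. The computation takes at most $N+n$ evaluations of the fields, $n$ tests of membership in $\cS$, and $\mathcal O(R(N+n)+L)$ scalar operations and random draws, uniformly in $U$. (The proof is in Appendix~\ref{app:mc}.)
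\end{prop}

An \emph{$n$-point rule} is a procedure, possibly randomized, that knows the data, $\cS$, all scalar parameters and the fields at the event locations. It may evaluate the fields at up to $n\ge1$ further points, chosen adaptively, and then returns a number $\widetilde\Lambda$.

\begin{prop}[Lower bound for all $n$-point rules]\label{prop:lower}
For every data set, every $R\ge1$, every $U>1$ and every $n$-point rule,
\[
\sup\frac{\{\E(\widetilde\Lambda-\Lambda-\epsilon_1)^2\}^{1/2}}{\Lambda_0}\ge\frac1{2(1+\sqrt n)}\Big(\sqrt U-\frac1{\sqrt U}\Big),
\]
where the supremum is taken as in the definition of $\epsilon^+$. For a deterministic rule, the supremum is at least $(\sqrt U-1/\sqrt U)/2$ for every $n$. If all events lie in the interior of $\cS$, both bounds also hold for the target $\Lambda$, even on instances with $\epsilon_1/\Lambda_0$ arbitrarily small. (The proof is in Appendix~\ref{app:lower}.)
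\end{prop}

\begin{remark}
With the boundary set aside, Propositions~\ref{prop:mc} and~\ref{prop:lower} match within a factor of $24$ for all $U$ and $n$. Taking $n=N$ keeps the $\mathcal O(N)$ cost of the closed form and gives an error of at most $8\sqrt{U/N}$, boundary included.
\end{remark}

\section{Case study: the hyper-parameters used in Cali}
\label{sec:case}

The Cali study has $N=38{,}611$, $A=0.35$ and $c=0.1$, so $U\approx1.0459$. Table~\ref{tab:bounds} evaluates our bounds at this and larger values of $U$. The entries come from the formulas alone; we have not refitted the data.

\begin{table}[h]
\centering
\caption{Relative errors with the boundary set aside. The last column is the root mean square bound of Proposition~\ref{prop:mc} for $n=38{,}611$.}
\label{tab:bounds}
\begin{tabular}{cccc}
\hline\hline
$U$ & Earlier bound $U-1$ & Optimal bound $\epsilon^+$ & Sampling correction\\
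\hline
1.0459 & 0.0459 & between 0.0226 and 0.0230 & 0.0014\\
2 & 1 & between 0.42 and 0.47 & 0.022\\
5 & 4 & 1.31 & 0.055\\
25 & 24 & 4.53 & 0.15\\
100 & 99 & 10.5 & 0.31\\
\hline\hline
\end{tabular}
\end{table}

The closed form meets a tolerance of 5\% for $U\le1.099$, whereas the earlier bound required $U\le1.05$. Since $c^2/A=(U-1/U)/\pi$, this nearly doubles the permitted value of $c^2/A$. At the original hyper-parameters, $\widehat\Lambda_N$ has a relative root mean square error below $0.012$ for the integral over the city itself, whatever the shape of its boundary.

\section{Conclusions}
\label{sec:conclusion}

We have determined the worst-case error of the unit-mass approximation for non-stationary Gaussian triggering kernels, and given an unbiased linear-time correction whose accuracy is optimal up to a constant.

Some questions remain. For $U<5$ we have the variational formula and close explicit bounds for $\epsilon^+$, but no closed form. A circular ellipse at the triggering event is the worst case for $U\ge5$ and is not for $U\le9/5$, and we have not located the transition. Our lower bounds use fields that vary on the scale of the kernel, so smoothness constraints on the networks may permit smaller errors. Finally, our results concern the integral term at given parameter values. We do not study the cost of the other term of the log-likelihood or the effect on the maximizer.

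\appendix

\section{Derivation of the disc representation}
\label{app:disc}

For $z=(z_1,z_2)$ with $\|z\|<1$, let $Z=\left(\begin{smallmatrix}z_1&z_2\\z_2&-z_1\end{smallmatrix}\right)$. This matrix has eigenvalues $\pm\|z\|$, and $Z^2=\|z\|^2\I$. By the spectral theorem,
\[
z\mapsto\Sigma'=(\I+Z)(\I-Z)^{-1}=\frac{(1+\|z\|^2)\I+2Z}{1-\|z\|^2}
\]
is a bijection onto the positive definite matrices of determinant one. So is $z\mapsto\Sigma=B_\beta^{1/2}\Sigma'B_\beta^{1/2}$. Since $(\Sigma'+\I)^{-1}=(\I-Z)/2$ and $\det B_\beta=1$,
\[
g_{\Sigma+B_\beta}(B_\beta^{1/2}x)=g_{\Sigma'+\I}(x)=\frac{\sqrt{1-\|z\|^2}}{4\pi}\exp\Big\{-\frac{x^\top(\I-Z)x}{4}\Big\}.
\]
For $x=2\sqrt y(\cos\frac\theta2,\sin\frac\theta2)^\top$ we have $\|x\|^2=4y$ and $x^\top Zx=4y\,z\cdot\omega_\theta$. This proves \eqref{eq:pz}.

The constraint $\operatorname{tr}\Sigma=\operatorname{tr}(B_\beta\Sigma')\le2\cosh\rho$ reads
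\[
(1+\|z\|^2)\cosh\beta-2z_1\sinh\beta\le(1-\|z\|^2)\cosh\rho .
\]
Completing the square gives \eqref{eq:disc}. In particular,
\[
\{\|z\|\le q_-\}\subset\cD_\beta\subset\{\|z\|\le q_+\},\qquad \cD_0=\{\|z\|\le k\}.
\]

Below, $\E_\theta$ denotes the average over a uniform angle. We use the elementary identity
\begin{equation}\label{eq:cos}
\E_\theta\,(v_1-v_2\cos\theta)^{-1}=(v_1^2-v_2^2)^{-1/2},\qquad v_1>|v_2|.
\end{equation}
We also write $P(\zeta,y)=\sqrt{1-\zeta^2}\,e^{-y(1-\zeta)}$. For $z\in\cD_\beta$ and $\zeta=\max\{z\cdot\omega_\theta,0\}$,
\begin{equation}\label{eq:ray}
0\le\zeta\le\min\{q(\theta),\|z\|\},\qquad\text{and hence}\qquad p_z(y,\theta)\le P(\zeta,y).
\end{equation}

\section{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

\subsection{The variational formulas}
\label{app:var}

Fix $i$ and $r$, and write $\Sigma_{s_i}^{(r)}=aOB_\beta O^\top$. Substitute $u=s_i+\sqrt a\,Ox$. Since $\cK$ is invariant under orthogonal conjugation and the weights form a convex combination,
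\[
M^-(\beta)\le\int_{\R^2}\sum_{r'}w_u^{(r')}g_{\Sigma_u^{(r')}+\Sigma_{s_i}^{(r)}}(u-s_i)\,du\le M^+(\beta).
\]
Averaging over $r$ gives $\min M^-\le m_i\le\max M^+$. Also $M^-\le1\le M^+$ and $\sum_i\nu_i\le\Lambda_0$. So \eqref{eq:errors} yields $\min M^--1\le\epsilon_2\le\max M^+-1$.

For the converse, fix $\beta$, a sign $\pm$ and $\eta>0$. Take the maximum or minimum over the first finitely many points of a dense sequence in $\{\|\psi\|\le c\}$. By \eqref{eq:dom} and dominated convergence, this gives a finitely-valued Borel map $\psi^*$ with
\[
\Big|\int g_{\widetilde\Sigma(\psi^*(x))+B_\beta}(x)\,dx-M^\pm(\beta)\Big|<\eta .
\]
There are continuous, compactly supported maps $\psi_j$ with $\|\psi_j\|<c$ such that $\psi_j\to\psi^*$ almost everywhere and $\widetilde\Sigma(\psi_j(0))\to B_\beta$. To obtain them, truncate and mollify $\psi^*$, interpolate to a focus point of $B_\beta$ in a shrinking neighborhood of the origin, and multiply by $1-1/j$. By \eqref{eq:dom}, for large $j$ the map $\psi^\circ=\psi_j$ satisfies
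\[
|m^\circ-M^\pm(\beta)|<2\eta,\qquad m^\circ:=\int g_{\widetilde\Sigma(\psi^\circ(x))+\widetilde\Sigma(\psi^\circ(0))}(x)\,dx .
\]
Give all $R$ components the same focus field
\begin{equation}\label{eq:plant}
\psi_u=\sum_{s}\psi^\circ\big((u-s)/\sqrt a\big),
\end{equation}
where $s$ runs over the distinct event locations. The weights then play no role. For small $\tau_z$ the summands have disjoint supports, so the field is admissible. For fixed $x$ and all small $\tau_z$, its value at $s_i+\sqrt a\,x$ is $\psi^\circ(x)$. Thus \eqref{eq:dom} gives $m_i\to m^\circ$ for every $i$ as $\tau_z\to0$. Letting $C\to\infty$ makes $\sum_i\nu_i/\Lambda_0\to1$, and so $\epsilon_2\to m^\circ-1$. This proves the formulas for $\epsilon^\pm$.

For fixed $\tau_z$, \eqref{eq:dom} also shows that each $m_i$ is continuous under locally uniform convergence of the focus fields. This gives the statement about restricted classes. The identity $\sup|\epsilon_2|=\epsilon^+$ is proved in Section~\ref{app:min}.

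\subsection{The upper envelope}
\label{app:max}

\paragraph{Integration along a ray.}
Put $y_\zeta=\zeta/(1-\zeta^2)$, which increases with $\zeta\in[0,1)$. Then $\partial_\zeta P=(y-y_\zeta)P$, so for $q\in[0,1)$,
\[
\max_{0\le\zeta\le q}P(\zeta,y)=e^{-y}+\int_0^q(y-y_\zeta)_+P(\zeta,y)\,d\zeta .
\]
Integrate over $y$ and then substitute $x=(1+\zeta)/(1-\zeta)$:
\[
\int_0^\infty\max_{0\le\zeta\le q}P(\zeta,y)\,dy
=1+\int_0^q\frac{\sqrt{1-\zeta^2}}{(1-\zeta)^2}\,e^{-\zeta/(1+\zeta)}d\zeta
=1+F\Big(\frac{1+q}{1-q}\Big).
\]
By \eqref{eq:ray}, $\max_{z\in\cD_\beta}p_z\le\max_{0\le\zeta\le q(\theta)}P(\zeta,y)$. Equality holds for $\beta=0$, because $\zeta\omega_\theta\in\cD_0$ for $0\le\zeta\le k$. Therefore
\begin{equation}\label{eq:avg}
M^+(\beta)\le1+\E_\theta F(V(\theta)),\qquad M^+(0)=1+F(U).
\end{equation}

\paragraph{Growth of $F$.}
Let $H(v)=F(e^v)$ for $v\ge0$, and let $\alpha=2-\sqrt2$. With $x=e^v$,
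\begin{equation}\label{eq:H}
\frac{H''(v)}{H'(v)}=\frac12+\frac{x-1}{2x(x+1)}\in\Big[\frac12,\alpha\Big].
\end{equation}
The upper bound holds because $x(x+1)/(x-1)=(x-1)+3+2/(x-1)\ge3+2\sqrt2$ for $x>1$. Hence $e^{-v/2}H'(v)$ increases from $1/2$ to its limit $e^{-1/2}$. Integration gives
\[
\sqrt U-1\le F(U)\le2e^{-1/2}(\sqrt U-1),\qquad F(U)\sim2\sqrt{U/e}\quad(U\to\infty).
\]

\paragraph{Averaging over directions.}
Let $\beta>0$ and $X=\log V(\theta)-\rho$, so that $q(\theta)=\tanh\frac{\rho+X}2$ and $|X|\le\beta$. For uniform $\theta$, the variable $q(\theta)$ has density $\pi^{-1}\{(q_+-q)(q-q_-)\}^{-1/2}$. At $q=\tanh\frac{\rho+v}2$ we have
\[
(q_+-q)(q-q_-)=\frac{\sinh\frac{\beta-v}2\,\sinh\frac{\beta+v}2}{\cosh\frac{\rho+\beta}2\,\cosh\frac{\rho-\beta}2\,\cosh^2\frac{\rho+v}2},\qquad
\frac{dq}{dv}=\frac1{2\cosh^2\frac{\rho+v}2}.
\]
The density of $X$ at $v$ is thus an even function of $v$ divided by $\cosh\frac{\rho+v}2$. Conditionally on $|X|=v$, the values $v$ and $-v$ have probabilities in the ratio $1:\Theta(v)$, where
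\[
\Theta(v)=\cosh\frac{\rho+v}2\Big/\cosh\frac{\rho-v}2 .
\]
Put $h_+=H(\rho+v)-H(\rho)$ and $h_-=H(\rho)-H(\rho-v)$. Since $v\le\rho$, we have $0\le h_-\le H(\rho)$, and \eqref{eq:H} gives $h_+\le e^{\alpha v}h_-$. It follows that
\begin{equation}\label{eq:two}
\E\big[H(\rho+X)\,\big|\,|X|=v\big]=H(\rho)+\frac{h_+-\Theta(v)h_-}{1+\Theta(v)}
\le H(\rho)\max\Big\{1,\frac{1+e^{\alpha v}}{1+\Theta(v)}\Big\}.
\end{equation}
The derivative of $\log\Theta$ is $\sinh\rho/(\cosh\rho+\cosh v)$, so $\log\Theta$ is concave on $[0,\rho]$. As $\Theta(0)=1$ and $\Theta(\rho)=\cosh\rho$, we get $\Theta(v)\ge e^{\alpha'v}$ with $\alpha'=\rho^{-1}\log\cosh\rho>0$.

If $\alpha'\ge\alpha$, the maximum in \eqref{eq:two} equals one. If $\alpha'<\alpha$, the ratio $(1+e^{\alpha v})/(1+e^{\alpha'v})$ has logarithmic derivative $\alpha/(1+e^{-\alpha v})-\alpha'/(1+e^{-\alpha'v})>0$. It is therefore at most its value at $v=\rho$, which is $(1+U^\alpha)/(1+\cosh\rho)$. In both cases the maximum is at most $\Gamma(U)$. With \eqref{eq:avg}, this proves
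\[
F(U)\le\epsilon^+\le\Gamma(U)F(U).
\]

The function $\rho^{-1}\log\cosh\rho$ is increasing, by convexity of $\log\cosh$. At $U=5$ it equals $\log2.6/\log5>0.59>\alpha$. Thus $\Gamma(U)=1$ for all $U\ge5$. For general $U$, concavity gives $U^\alpha\le U^{3/5}\le2^{3/5}(0.4+0.3U)\le0.61+0.46U$. With $p=U/(1+U)$,
\[
\frac{2U(1+U^\alpha)}{(1+U)^2}\le3.22p-2.3p^2\le\frac{3.22^2}{9.2}<1.13 .
\]
Finally, $\Gamma(U)\to1$ and $F(U)\sim(U-1)/2$ as $U\to1$. Both asymptotic formulas for $\epsilon^+$ follow.

\subsection{Strict inequality for $U\le9/5$}

Here $k\le2/7$. Let $b=\tanh(\beta/2)\downarrow0$ with $k$ fixed, and write $\kappa=1-k^2$. From $q_\pm=(k\pm b)/(1\pm kb)$ we obtain
\[
d_\beta=\kappa b+\mathcal O(b^3),\qquad r_\beta=k-k\kappa b^2+\mathcal O(b^4).
\]
We bound $M^+(\beta)$ from below by choosing one $z\in\cD_\beta$ for each $(y,\theta)$. Let $\zeta(y)$ be the inverse of $\zeta\mapsto y_\zeta$. For $\beta=0$ the maximizer is $\min\{\zeta(y),k\}\omega_\theta$.

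For $y\le y_k$, take $z=\min\{\zeta(y),q_-\}\omega_\theta$. This differs from the maximizer for $\beta=0$ by $\mathcal O(b)$, and only on a $y$-interval of length $\mathcal O(b)$. Since $\partial_\zeta P$ vanishes at $\zeta(y)$, the integral changes by $\mathcal O(b^3)$.

For $y>y_k$, take $z=(d_\beta,0)+r_\beta\omega_\varphi$ with $\varphi=\theta+(b/y)\sin\theta$. Uniformly in $(y,\theta)$,
\begin{align*}
z\cdot\omega_\theta&=k+\kappa b\cos\theta-b^2\Big(k\kappa+\frac{k\sin^2\theta}{2y^2}\Big)+\mathcal O(b^3),\\
\frac{1-\|z\|^2}{\kappa}&=1-2kb\cos\theta+b^2\Big(2k^2-\kappa+\frac{2k\sin^2\theta}{y}\Big)+\mathcal O(b^3).
\end{align*}
With $\xi=\kappa y-k$, these give
\[
\log\frac{p_z(y,\theta)}{P(k,y)}=b\,\xi\cos\theta+b^2\Big(-k\xi-\frac\kappa2-k^2\cos^2\theta+\frac{k\sin^2\theta}{2y}\Big)+\mathcal O\big((1+y)b^3\big).
\]
The third derivative of $p_z$ in $b$ is $\mathcal O((1+y)^3e^{-(1-k)y/2})$ for small $b$, so its Taylor expansion may be integrated. Let $P_0=\int_{y_k}^\infty P(k,y)\,dy$. Under the density $P(k,y)/P_0$ on $(y_k,\infty)$, the variable $\xi$ is exponential with mean $1+k$. Hence
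\begin{align*}
M^+(\beta)-M^+(0)&\ge P_0b^2\Big(\frac{\E\xi^2}4-k\,\E\xi-\frac12+\frac k4\,\E\frac1y\Big)+\mathcal O(b^3)\\
&=\frac{P_0kb^2}4\Big(\E\frac1y-2k\Big)+\mathcal O(b^3).
\end{align*}
By Jensen's inequality, $\E(1/y)\ge(1-k^2)/(1+2k)$. This exceeds $2k$, because $5k^2+2k\le48/49$. So $M^+(\beta)>M^+(0)$ for small $\beta>0$, which completes (b).

\subsection{The lower envelope}
\label{app:min}

For $\beta=0$ the minimum of $p_z$ is attained at $z=-k\omega_\theta$. Thus $M^-(0)=\sqrt{1-k^2}/(1+k)=U^{-1/2}$. For general $\beta$, every $z\in\cD_\beta$ has $\|z\|\le q_+$ and $z\cdot\omega_\theta\ge d_\beta\cos\theta-r_\beta$. By \eqref{eq:cos},
\begin{equation}\label{eq:min}
M^-(\beta)\ge\E_\theta\frac{\sqrt{1-q_+^2}}{1+r_\beta-d_\beta\cos\theta}=\sqrt{\frac{1-q_+}{1+q_-}}=\sqrt{\frac{1+e^{\beta-\rho}}{1+e^{\beta+\rho}}}.
\end{equation}
The right side decreases in $\beta$ and equals $\sqrt{2/(1+U^2)}$ at $\beta=\rho$. This proves (c). Combining (b) and (c),
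\[
\epsilon^++\epsilon^-\ge\frac{1+k}{\sqrt{1-k^2}}+\frac{1-k}{\sqrt{1+k^2}}-2
\ge(1+k)\Big(1+\frac{k^2}2\Big)+(1-k)\Big(1-\frac{k^2}2\Big)-2=k^3>0 .
\]
Hence $\sup|\epsilon_2|=\epsilon^+$, which completes (a).

It remains to find the asymptotics of $\min M^-$ as $\rho\to\infty$. Put $\delta=\rho-\beta$ and $z_*=(q_+,0)\in\cD_\beta$. Uniformly in $\beta$, $\theta$ and $y\le\rho$, we have $y(1-q_+)\to0$, and so
\[
p_{z_*}(y,\theta)=(2+o(1))\,U^{-1}e^{\delta/2}\,e^{-y(1-\cos\theta)} .
\]
Laplace's method gives $\E_\theta e^{-y(1-\cos\theta)}\sim(2\pi y)^{-1/2}$ as $y\to\infty$. Therefore, uniformly in $\beta$ and $y_*\in[\rho/3,\rho]$,
\begin{equation}\label{eq:laplace}
\cI\big[p_{z_*}\mathbf 1\{y\le y_*\}\big]=(1+o(1))\,\frac{e^{\delta/2}}U\sqrt{\frac{8y_*}\pi}.
\end{equation}
For the upper bound take $\beta=\rho$, and use $z=z_*$ for $y\le\rho$ and $z=0$ for $y>\rho$. This gives $M^-(\rho)\le(1+o(1))U^{-1}\sqrt{8\rho/\pi}+U^{-1}$.

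For the lower bound, \eqref{eq:min} implies $M^-(\beta)\ge e^{\delta/2}/U$. This is enough when $e^\delta\ge3\rho$, since $3>8/\pi$. Suppose now that $e^\delta<3\rho$. Let $\ell=\log\Theta(\beta)$. Then $\beta-\log2\le\ell\le\beta$, so $\ell=\rho-\mathcal O(\log\rho)$. Define
\[
y_*=\frac{\ell-2\log\rho}{1+\tanh(\delta/2)} .
\]
For large $\rho$ this lies in $[\rho/3,\rho]$. Since $2r_\beta=q_++q_-\le1+\tanh(\delta/2)$, every $y\le y_*$ satisfies $2r_\beta y\le\ell-2\log\rho\le\rho$.

The function $\log p_z$ is concave in $z$, so its minimum over $\cD_\beta$ is attained at a boundary point $z=(d_\beta,0)+r_\beta\omega_\varphi$. With $v=|\sin(\varphi/2)|$, such a point satisfies $\|z-z_*\|=2r_\beta v$ and $\|z\|^2=(1-v^2)q_+^2+v^2q_-^2$. Since $(1-q_-^2)/(1-q_+^2)=e^{2\ell}$,
\[
\log\frac{p_z}{p_{z_*}}\ge\frac12\log\big(1-v^2+v^2e^{2\ell}\big)-2r_\beta yv .
\]
Let $y\le y_*$. If $v\le\rho^{-2}$, the right side is at least $-1/\rho$. If $v>\rho^{-2}$, it is at least $\ell-2\log\rho-2r_\beta y\ge0$. Thus $\min_zp_z\ge e^{-1/\rho}p_{z_*}$ for $y\le y_*$. Now \eqref{eq:laplace} and $1+\tanh(\delta/2)\le e^\delta$ give $M^-(\beta)\ge(1-o(1))U^{-1}\sqrt{8\rho/\pi}$, uniformly in $\beta$.

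The formula for $\epsilon^-$ as $U\to1$ follows directly from (c). This completes (d). \qed

\section{Proof of Proposition~\ref{prop:mc}}
\label{app:mc}

Write $Y=1+Y_2-Y_1$. When a pair $(i,r)$ is selected, take
\[
Y_2=\frac{f-e^{-y}}{\mu_\theta(y)},\qquad Y_1=\frac{\mathbf 1\{u\notin\cS\}f}{\mu_\theta(y)} .
\]
For a landmark take $Y_2=0$ and $Y_1=\mathbf 1\{u\notin\cS\}$. For the background take $Y_1=Y_2=0$. Since $du=a\,dy\,d\theta$ and $\cI[e^{-y}]=1$, we have $\E Y_2=\epsilon_2$ and $\E Y_1=\epsilon_1/\Lambda_0$. Unbiasedness follows from \eqref{eq:errors}.

Condition on a pair $(i,r)$. By \eqref{eq:pz}, $f$ is at each point a convex combination of values $p_z(y,\theta)$ with $z\in\cD_\beta$. For any $\zeta\in[0,q(\theta)]$, put $\eta=(1-\zeta)y$. The definition of $\mu_\theta$ gives
\begin{equation}\label{eq:ratio}
\frac{P(\zeta,y)}{\mu_\theta(y)}\le\sqrt{2\pi V(\theta)\,\eta}\;e^{-\eta/2}\le\sqrt{\frac{2\pi V(\theta)}e}.
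\end{equation}
For $z\in\cD_\beta$, take $\zeta$ as in \eqref{eq:ray}. Using $1-e^{-\zeta y}\le\min\{1,\zeta y\}\le\zeta+(1-\zeta)\zeta y$, we obtain
\begin{align*}
p_z-e^{-y}&\le P(\zeta,y)(1-e^{-\zeta y})\le\zeta(1+\eta)P(\zeta,y),\\
e^{-y}-p_z&\le e^{-y}\big\{1-(1-\|z\|)e^{-y\|z\|}\big\}\le\|z\|(1+y)P(0,y).
\end{align*}
Here $\zeta\le\|z\|\le\tanh\rho$. The function $\sqrt{2\pi\eta}\,(1+\eta)e^{-\eta/2}$ has its maximum at $\eta=1+\sqrt2$, where it is less than $4$. Applying the first inequality of \eqref{eq:ratio} at $\zeta$ and at $0$ gives
\[
|Y_2|\le4\sqrt{V(\theta)}\,\tanh\rho .
\]
Although $V(\theta)$ can be as large as $U^2$, its mean is of order $U$. Indeed, by \eqref{eq:cos},
\[
\E_\theta V=\frac{2}{\sqrt{(1-q_+)(1-q_-)}}-1=\sqrt{1+U^2+2U\cosh\beta}-1\le\sqrt{2(1+U^2)}-1\le\sqrt2\,U .
\]
Since $U(U+1)/(U^2+1)\le5/4$, it follows that, unconditionally,
\[
\E Y_2^2\le16\sqrt2\,U\tanh^2\rho=16\sqrt2\Big(\frac{U(U+1)}{U^2+1}\Big)^2\frac{(U-1)^2}U\le36\,\frac{(U-1)^2}U .
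\]
By \eqref{eq:ray} and \eqref{eq:ratio}, $0\le Y_1\le2U$ and $\E Y_1^2\le\max\{1,2\sqrt2\,\pi U/e\}\le4U$. Together with $\E Y_1=\epsilon_1/\Lambda_0$, this gives $\E Y_1^2\le4U\min\{1,\epsilon_1/\Lambda_0\}$. The standard deviation of $Y$ is at most $(\E Y_2^2)^{1/2}+(\E Y_1^2)^{1/2}$, and averaging $n$ copies gives the stated bound. Replacing the indicators by one removes $Y_1$.

The selection step has $RN+L+1$ outcomes. An alias table for it is built in linear time and sampled in constant time \citep{vose1991}. Each copy of $Y$ then needs at most one evaluation of the fields, one membership test and $\mathcal O(R)$ operations on $2\times2$ matrices. \qed

\section{Proof of Proposition~\ref{prop:lower}}
\label{app:lower}

For $\beta=0$, the envelopes are attained at $z=\min\{\zeta(y),k\}\omega_\theta$ and $z=-k\omega_\theta$. Let $\psi^+(x)$ and $\psi^-(x)$ be Borel choices of the corresponding focus points, and put $f^\pm(x)=g_{\widetilde\Sigma(\psi^\pm(x))+\I}(x)$. Let $E$ be a disc about the origin, with the origin removed, and let $W=\int_E(f^+-f^-)\,dx$. As its radius grows,
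\begin{equation}\label{eq:width}
W\to M^+(0)-M^-(0)=1+F(U)-U^{-1/2}\ge\sqrt U-1/\sqrt U .
\end{equation}

Divide $E$ into $J\ge n$ Borel cells, on each of which $f^+-f^-$ has integral $W/J$. Given labels $\chi\in\{0,1\}^J$, let $\psi^\circ$ equal $\psi^+$ on the cells labeled $1$, $\psi^-$ on the cells labeled $0$, and zero outside $E$. Use the field \eqref{eq:plant} with constant weights. For small $\tau_z$ it is admissible and vanishes at all event locations, and one evaluation reveals at most one label.

Let $\tau_z\to0$ and $C\to\infty$, independently of $\chi$. As in Section~\ref{app:var},
\[
\frac{\Lambda+\epsilon_1}{\Lambda_0}=W_0+W\bar\chi+o(1),\qquad \bar\chi=\frac1J\sum_{j=1}^J\chi_j,
\]
uniformly in $\chi$, where $W_0$ does not depend on $\chi$. If the events are interior points of $\cS$, then also $\epsilon_1/\Lambda_0\to0$ uniformly, by \eqref{eq:dom}. It therefore suffices to bound from below the error of estimating $\bar\chi$ from $n$ labels, and to multiply by $W$.

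Run a deterministic rule on $\chi=0$, and then change all the labels it did not inspect. Its output stays the same, while $\bar\chi$ moves by at least $1-n/J$. On one of the two inputs its error is at least $(1-n/J)/2$.

For a randomized rule, draw $p\sim\mathrm{Beta}(\sqrt n/2,\sqrt n/2)$ and let the labels be independent Bernoulli$(p)$ variables given $p$. By revealing extra labels, we may assume that the rule sees exactly $n$ distinct ones. However they are selected, they are independent Bernoulli$(p)$ given $p$. If $K$ of them equal one, the posterior mean of $p$ is $(K+\sqrt n/2)/(n+\sqrt n)$. Its mean square error given $p$ is
\[
\frac{np(1-p)+n(1/2-p)^2}{(n+\sqrt n)^2}=\frac1{4(1+\sqrt n)^2},
\]
and no estimator of $p$ has a smaller Bayes risk. Also $\E(\bar\chi-p)^2\le1/(4J)$. By the triangle inequality, there is a $\chi$ on which the root mean square error for $\bar\chi$ is at least
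\[
\frac1{2(1+\sqrt n)}-\frac1{2\sqrt J}.
\]
Letting $J\to\infty$ and applying \eqref{eq:width} proves both bounds. \qed

\end{document}
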